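\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\ri}{ri}
\newcommand{\Hil}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\underline{\emph{#1}}}

\begin{document}
\title{\Large\textbf{Finitely Convergent Iterative Methods with Overrelaxations\\ Beyond Interior Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
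Iterative methods with overrelaxations are known to find a point of $C\cap Q$ in finitely many steps when the convex set $Q$ meets the interior of the convex set $C$. Kolobov, Reich and Zalas asked whether a weaker notion of interior suffices. We determine the weakest one. For operators which are linearly regular relative to $Q$, it is enough that $Q$ touches $C$ at a smooth boundary point. Even a corner of $C$ is allowed if it is small compared with the regularity constant, and our bound on its size is sharp. The overrelaxations may be summable and the control may be random. Conversely, at every nonsmooth point of every closed convex set $C$, finite convergence fails for some $Q$ and some regular operator.
\end{abstract}

\section{Introduction}
Let $\Hil$ be a real Hilbert space of dimension at least two and let $Q$ and $C_i$, $i\in I:=\{1,\ldots,m\}$, be closed convex subsets of $\Hil$ with a common point. Our subject is the convex feasibility problem
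\begin{equation}\label{cfp}
 \text{find}\quad x\in C\cap Q,\qquad\text{where}\quad C:=\bigcap_{i\in I}C_i.
\end{equation}
The set $Q$ is accessed through its metric projection $P_Q$. Each $C_i$ is accessed through a \emph{cutter} $T_i\colon\Hil\to\Hil$ with $\fix T_i=C_i$, such as a metric or a subgradient projection; see Definition \ref{def:cutter}.

We work with the method studied by Kolobov, Reich and Zalas \cite{KRZ21,KRZ22}, namely,
\begin{equation}\label{xk}
 x_0\in Q,\qquad x_{k+1}:=P_Q\Big(x_k+\alpha_k\sum_{i\in I_k}\lambda_{i,k}\beta_{i,k}(x_k)\big(T_i(x_k)-x_k\big)\Big),
\end{equation}
where
\begin{equation}\label{betak}
 \beta_{i,k}(x):=1+\frac{r_k}{\varphi_i(x)\|T_i(x)-x\|}\quad\text{if } x\notin C_i,
 \qquad \beta_{i,k}(x):=0\quad\text{if } x\in C_i.
\end{equation}
Here the nonempty sets $I_k\subset I$ form the \emph{control}, the positive weights $\lambda_{i,k}$, $i\in I_k$, add up to one, and $\alpha_k\in(0,2)$. The \emph{overrelaxation parameters} $r_k>0$ and the functionals $\varphi_i\colon\Hil\to(0,\infty)$ determine how far a step goes past $T_i(x_k)$. A trajectory \emph{converges finitely} if $x_k\in C\cap Q$ for some $k$, after which it is constant.

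The main result of \cite{KRZ21}, Theorem 3.1 there, states that every bounded trajectory converges finitely under the following assumptions. The constraint qualification
\begin{equation}\label{CQ}
 \interior(C)\cap Q\neq\emptyset
\end{equation}
holds, the cutters are boundedly linearly regular, and the control is intermittent (every run of consecutive steps of some fixed length uses all indices). The numbers $\alpha_k$, $2-\alpha_k$ and $\lambda_{i,k}$ are bounded away from zero, and $\varphi_i$ and $1/\varphi_i$ are bounded on bounded sets. Finally, $r_k$ decreases to zero more slowly than any geometric sequence, that is,
\begin{equation}\label{slow}
 r_k\downarrow0\qquad\text{and}\qquad r_k^{1/k}\to1.
\end{equation}
Condition \eqref{CQ}, or Slater's condition, also underlies \cite{BWWX15,CCP11,DI88,IM86,KRZ22,Pol01}, as well as the later finite convergence theorems for a circumcenter method \cite{BBILS24} and for a generalized perceptron algorithm \cite{BT26}; see also \cite{GBH26}. It was left as an open problem in \cite[Remark 3.3(c)]{KRZ21} whether another interiority notion can be used in \eqref{CQ}.

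We solve this problem here. To each $z\in C$ we attach a \emph{corner angle} $\Theta(C,z)$. In a Euclidean space this is the radius of the smallest spherical cap containing all unit normals of $C$ at $z$. The set $\sm(C)$ on which it vanishes consists of the interior points and the smooth boundary points of $C$. Suppose that $\|T_i(x)-x\|\geq\delta\,d(x,C_i\cap Q)$ on the relevant bounded part of $Q$. Our first main result, Theorem \ref{thm:main}, shows that \eqref{CQ} can be replaced by
\begin{equation}\label{newCQ}
 2\,\Theta(C,z)<\arcsin\delta\qquad\text{for some } z\in C\cap Q.
\end{equation}
In particular, $\sm(C)\cap Q\neq\emptyset$ suffices for every $\delta>0$. Under the assumptions of \cite[Theorem 3.1]{KRZ21} such a $\delta$ always exists, so that theorem is a special case of ours. Unlike \eqref{CQ}, condition \eqref{newCQ} allows $C$ and $Q$ to be separated by a hyperplane and to have a single common point. The angle may also be measured inside any closed affine subspace containing $Q$. Moreover, we weaken intermittency to a condition which holds almost surely for independent random controls. These were not covered in \cite{KRZ21}.

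Our second main result, Theorem \ref{thm:converse}, is a converse which applies to every closed convex set. Together, the two theorems show that $\sm(C)$ is the largest set which can replace $\interior(C)$ in \eqref{CQ} when the cutters are regular relative to $Q$. They also show that without this relative regularity, $\interior(C)$ cannot be enlarged at all; see Corollary \ref{cor:answer}. The bound in \eqref{newCQ} is sharp already for metric projections in the plane.

We note some limitations. As in \cite{KRZ21}, the set $I$ is finite and the trajectory is assumed to be bounded, although Example \ref{ex:bounded} shows that boundedness is often automatic. We do not recover \cite[Theorem 4.7]{KRZ22}, which needs \eqref{CQ} and a divergent series of overrelaxations, but allows irregular cutters and more general controls. We also do not decide the case of equality in \eqref{newCQ}.

It is known in other settings that the projection $P_Q$ can itself cause termination. This happens for gradient projection methods at weak sharp minima \cite{BF93}, and for alternating projections between two disjoint sets under an error bound \cite{BBS21}. The latter result is the closest to ours among those without interior points. Indeed, for a single half-space and constant $r_k$, method \eqref{xk} can be read as alternating projections between $Q$ and a shifted hyperplane. In our setting the shift tends to zero, there are several curved constraints, and the operators may be discontinuous.

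Section \ref{sec:prelim} introduces the corner angle and derives its geometric consequences. Finite convergence is proved in Section \ref{sec:finite}. Section \ref{sec:lack} contains the converse results.

\section{Preliminaries}\label{sec:prelim}
We write $B(z,R)$ for a closed ball, $d(x,D)$ for the distance from $x$ to a set $D$, and
\[
 N_Q(x):=\{\nu\in\Hil\colon\ip{\nu}{y-x}\leq0\text{ for all }y\in Q\}
\]
for the normal cone at $x\in Q$. Thus $x=P_Q(y)$ if and only if $y-x\in N_Q(x)$. The angle $\angle(u,v)\in[0,\pi]$ between nonzero vectors obeys the triangle inequality. If $D$ is closed and convex, then $d(\cdot,D)$ is differentiable at each $x\notin D$, with gradient $(x-P_D(x))/d(x,D)$. If $A\supset Q$ is a closed affine subspace, then $P_Q=P_QP_A$. For background, see \cite{BC17}.

\subsection{Regular cutters}
\begin{definition}\label{def:cutter}
An operator $T\colon\Hil\to\Hil$ with $\fix T\neq\emptyset$ is
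\begin{enumerate}[(i)]
\item a \emph{cutter} if $\ip{T(x)-x}{y-x}\geq\|T(x)-x\|^2$ for all $x\in\Hil$ and $y\in\fix T$;
\item \emph{boundedly linearly regular} (BLR) if for each bounded $S\subset\Hil$ there is $\delta>0$ such that $\|T(x)-x\|\geq\delta\,d(x,\fix T)$ on $S$;
\item \emph{BLR relative to $Q$} if $Q\cap\fix T\neq\emptyset$ and for each bounded $S\subset Q$ there is $\delta>0$ such that $\|T(x)-x\|\geq\delta\,d(x,Q\cap\fix T)$ on $S$.
\end{enumerate}
\end{definition}

Every cutter satisfies $\|T(x)-x\|\leq d(x,\fix T)$. Clearly, (ii) implies (iii) if the pair $\{\fix T,Q\}$ is boundedly linearly regular in the sense of \cite{BB96}, as is the case for two intersecting polyhedra. The next lemma gives another such case. Its argument goes back to \cite{GPR67}.

\begin{lemma}\label{lem:relative}
Let $T$ be a BLR cutter and put $D:=\fix T$. Assume that $B(z,\eta)\cap A\subset D$ for some $z\in Q$, some $\eta>0$ and some closed affine subspace $A\supset D\cup Q$. Then $T$ is BLR relative to $Q$.
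\end{lemma}
\begin{proof}
Let $x\in Q\setminus D$ and $t:=d(x,D)$. The point
\[
 \frac{\eta x+tz}{\eta+t}=\frac{\eta}{\eta+t}P_D(x)+\frac{t}{\eta+t}\Big(z+\eta\,\frac{x-P_D(x)}{t}\Big)
\]
belongs to both $Q$ and $D$. Hence $d(x,Q\cap D)\leq\eta^{-1}\|x-z\|\,d(x,D)$.
\end{proof}

\subsection{The corner angle}
\begin{definition}\label{def:angle}
Let $z\in C$, let $A$ be a closed affine subspace containing $z$, and put $L:=A-A$. For $\eta\geq0$, the set of inward unit $\eta$-normals is
\[
 \mathcal N_A(C,z,\eta):=\{u\in L\colon\|u\|=1\text{ and }\ip{u}{y-z}\geq-\eta\text{ for all }y\in C\cap A\}.
\]
The \emph{corner angle} $\Theta_A(C,z)$ is the infimum of all $\theta\in[0,\pi]$ for which there are $\eta>0$ and a unit vector $n\in\Hil$ such that
\begin{equation}\label{cap}
 \angle(u,n)\leq\theta\qquad\text{for all }u\in\mathcal N_A(C,z,\eta).
\end{equation}
We omit the subscript when $A=\Hil$. The set of \emph{smooth points} of $C$ is
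\[
 \sm(C):=\{z\in C\colon\Theta(C,z)=0\}.
\]
\end{definition}

The use of approximate normals is modeled on \v{S}mulyan's criterion for Fr\'echet smoothness; see \cite{DGZ93}. It matters only in infinite dimensions. Indeed, if $\dim\Hil<\infty$, then the compact sets $\mathcal N(C,z,\eta)$ decrease to $\mathcal N(C,z,0)$, so we may take $\eta=0$ in \eqref{cap}. In that case, $z\in\sm(C)$ if and only if $N_C(z)$ is $\{0\}$ or a ray.

\begin{lemma}\label{lem:smooth}
Let $z\in C$.
\begin{enumerate}[(a)]
\item If $B(z,\eta)\cap A\subset C$ for some $\eta>0$, then $\Theta_A(C,z)=0$. In particular, $\interior(C)\subset\sm(C)$.
\item Assume that $C$ coincides near $z$ with $\{x\colon f(x)\leq0\}$, where $f(z)=0$ and $f$ is Fr\'echet differentiable at $z$ with $\nabla f(z)\neq0$. Then $z\in\sm(C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Testing with $y=z-\eta u$ shows that $\mathcal N_A(C,z,\eta/2)=\emptyset$.

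(b) Put $n:=-\nabla f(z)/\|\nabla f(z)\|$ and let $\beta\in(0,1)$. By differentiability, there is $\tau>0$ such that $z+\tau(h+\beta n)\in C$ whenever $\|h\|\leq2$ and $\ip hn\geq0$. Given $u\in\mathcal N(C,z,\tau\beta)$, take $h:=n-u$. We get $\ip{u}{n-u+\beta n}\geq-\beta$, and so $\ip un\geq1-2\beta$. Now let $\beta\to0$.
\end{proof}

\subsection{Cut directions and an error bound}\label{sec:cuts}
Put $F:=C\cap Q$ and $F_i:=C_i\cap Q$. In this subsection we fix $z\in F$, a closed affine subspace $A\supset Q$ with $L:=A-A$, and a set $S:=Q\cap B(z,R)$ with $R>0$. We assume that for some $\delta\in(0,1]$,
\begin{equation}\label{standing}
 2\,\Theta_A(C,z)<\psi:=\arcsin\delta\qquad\text{and}\qquad
 \|T_i(x)-x\|\geq\delta\,d(x,F_i)\quad(x\in S,\ i\in I).
\end{equation}
We also fix $\theta<\psi/2$, $\eta>0$ and a unit vector $n$ which satisfy \eqref{cap}.

\begin{definition}
Let $x\in S\setminus C_i$. A unit vector $u\in L$ is a \emph{cut direction} at $x$ for $C_i$ if
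\[
 \ip{u}{y-x}\geq\delta\,d(x,F_i)\qquad\text{for all }y\in C_i\cap A.
\]
It is \emph{steep} if $\ip{u}{z-x}\geq\eta$, and \emph{flat} otherwise.
\end{definition}

If $z\in\interior(C)$ and $\eta$ is small, then all cut directions are steep. Thus the flat ones are the new difficulty. They are close to $n$, while the normals of $Q$ at the same point are strictly farther from $n$.

\begin{lemma}\label{lem:flat}
Let $u$ be a flat cut direction at $x$ for $C_i$ and put $v:=(P_{F_i}(x)-x)/d(x,F_i)$. Then
\[
 \angle(u,n)\leq\theta,\qquad\angle(v,n)\leq\frac\pi2-\psi+\theta,\qquad
 \ip{\nu}{n}\leq\|\nu\|\cos(\psi-\theta)\quad\text{for all }\nu\in N_Q(x).
\]
\end{lemma}
\begin{proof}
For $y\in C\cap A$ we have $\ip{u}{y-z}=\ip{u}{y-x}-\ip{u}{z-x}>-\eta$. Hence the first inequality follows from \eqref{cap}. Since $P_{F_i}(x)\in C_i\cap A$, we have $\ip uv\geq\delta$, that is, $\angle(u,v)\leq\pi/2-\psi$. This gives the second inequality. Since $P_{F_i}(x)\in Q$, each nonzero $\nu\in N_Q(x)$ satisfies $\angle(\nu,v)\geq\pi/2$. Therefore $\angle(\nu,n)\geq\psi-\theta$.
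\end{proof}

Although \eqref{standing} concerns each $F_i$ separately, it implies an error bound for their intersection. We prove this by the standard descent argument for error bounds; compare with \cite{Iof79}.

\begin{lemma}\label{lem:EB}
There is $\kappa\geq1$ such that $d(x,F)\leq\kappa\max_{i\in I}d(x,F_i)$ for all $x\in S$.
\end{lemma}
\begin{proof}
Put $f:=\max_{i\in I}d(\cdot,C_i\cap A)$, $\gamma_0:=\sin(\psi-2\theta)>0$ and $\kappa:=2(1+2R/\eta)/\gamma_0$. Fix $x'\in S$. The continuous convex function $\kappa f+\|\cdot-x'\|$ attains its minimum over the weakly compact set $S$ at some point $x$. It suffices to show that $x\in F$, for then
\[
 d(x',F)\leq\|x-x'\|\leq\kappa f(x')\leq\kappa\max_{i\in I}d(x',F_i).
\]

Suppose that $x\notin F$, so that $f(x)>0$. For each $i$ with $x\notin C_i$, let $u_i$ be the unit vector pointing from $x$ to $P_{C_i\cap A}(x)$. This is a cut direction, because
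\[
 \ip{u_i}{y-x}\geq d(x,C_i\cap A)\geq\|T_i(x)-x\|\geq\delta\,d(x,F_i)\qquad(y\in C_i\cap A).
\]
If some $u_j$ is flat, let $v$ be the corresponding vector from Lemma \ref{lem:flat}. Otherwise, let $v:=0$. Put $h:=v+(2/\eta)(z-x)$ and note that $\|h\|\leq\kappa\gamma_0/2$.

If $u_i$ is steep, then $\ip{u_i}{h}\geq-1+2\geq\gamma_0$. If $u_i$ is flat, then $\angle(u_i,v)\leq\pi/2-\psi+2\theta$ by Lemma \ref{lem:flat}, and so $\ip{u_i}{h}\geq\ip{u_i}{v}\geq\gamma_0$. Since $-u_i$ is the gradient of $d(\cdot,C_i\cap A)$ at $x$, we obtain
\[
 f(x+\tau h)\leq f(x)-\gamma_0\tau+o(\tau)\qquad\text{as }\tau\downarrow0.
\]
Each $P_{F_j}(x)$ lies in $S$, because $\|P_{F_j}(x)-z\|\leq\|x-z\|$. By convexity, $x+\tau h\in S$ for small $\tau>0$. Passing from $x$ to $x+\tau h$ changes the minimized function by at most $-\kappa\gamma_0\tau/2+o(\tau)$. This contradicts the choice of $x$.
\end{proof}

\section{Finite Convergence}\label{sec:finite}
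The lower and upper \emph{densities} of a set $E$ of nonnegative integers are the lower and upper limits of $\#(E\cap[0,j))/j$ as $j\to\infty$. We can now state our first main result.

\begin{theorem}\label{thm:main}
Let $\{x_k\}_{k=0}^\infty$ be a bounded sequence generated by \eqref{xk}--\eqref{betak}. Let $z\in C\cap Q$ and $R>0$ be such that $\{x_k\}_{k=0}^\infty\subset S:=Q\cap B(z,R)$, and let $\delta\in(0,1]$. Assume that
\begin{enumerate}[(i)]
\item $2\,\Theta_A(C,z)<\arcsin\delta$ for some closed affine subspace $A\supset Q$.
\item The overrelaxation parameters satisfy \eqref{slow}.
\item There are $a,b>0$ such that $a\leq\varphi_i\leq b$ on $S$ for all $i\in I$.
\item For some $\varepsilon\in(0,1]$, we have $\lambda_{i,k}\geq\varepsilon$ and $\varepsilon\leq\alpha_k\leq2-\varepsilon$ for all $k$ and $i\in I_k$.
\item For some integer $s\geq1$, the set $\{j\colon I_{js}\cup\ldots\cup I_{js+s-1}=I\}$ has lower density $p>0$.
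\item $\|T_i(x)-x\|\geq\delta\,d(x,C_i\cap Q)$ for all $x\in S$ and $i\in I$.
\end{enumerate}
Then $x_k\in C\cap Q$ for some $k$.
\end{theorem}

\begin{proof}
Conditions (i) and (vi) are \eqref{standing}, so we may use the notation and the results of Subsection \ref{sec:cuts}. We find arbitrarily long windows on which $r_k$ is nearly constant and which start at a distance $O(r_k)$ from $F$. We then show that the iterate moves only a bounded number of times in such a window.

Put $J_k:=\{i\in I_k\colon x_k\notin C_i\}$ and call $k$ a \emph{correction} if $J_k\neq\emptyset$. For all other $k$ we have $x_{k+1}=x_k$. For $i\in J_k$, let
\[
 t_{i,k}:=\|T_i(x_k)-x_k\|\qquad\text{and}\qquad w_{i,k}:=P_L(T_i(x_k)-x_k).
\]
If $y\in C_i\cap A$, then $y-x_k\in L$, and the cutter property gives $\ip{w_{i,k}}{y-x_k}\geq t_{i,k}^2$. Taking $y=P_{F_i}(x_k)$ and using (vi), we find that $\delta t_{i,k}\leq\|w_{i,k}\|\leq t_{i,k}$. Hence $u_{i,k}:=w_{i,k}/\|w_{i,k}\|$ satisfies
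\begin{equation}\label{cut}
 \ip{u_{i,k}}{y-x_k}\geq t_{i,k}\qquad(y\in C_i\cap A).
\end{equation}
By (vi), it is a cut direction at $x_k$ for $C_i$. The number $\ell_{i,k}:=\alpha_k\beta_{i,k}(x_k)\|w_{i,k}\|$ satisfies
\begin{equation}\label{ell}
 \varepsilon\delta\Big(t_{i,k}+\frac{r_k}{b}\Big)\leq\ell_{i,k}\leq(2-\varepsilon)\Big(t_{i,k}+\frac{r_k}{a}\Big).
\end{equation}
Put
\[
 g_k:=\sum_{i\in J_k}\lambda_{i,k}\ell_{i,k}u_{i,k}\qquad\text{and}\qquad\sigma_k:=\sum_{i\in J_k}\lambda_{i,k}\ell_{i,k}.
\]
Since $P_Q=P_QP_A$, we have $x_{k+1}=P_Q(x_k+g_k)$. Consequently, $\|x_{k+1}-x_k\|\leq\|g_k\|\leq\sigma_k$ and
\begin{equation}\label{basic}
 \|x_{k+1}-y\|^2\leq\|x_k-y\|^2-2\ip{g_k}{y-x_k}+\sigma_k^2\qquad(y\in F).
\end{equation}

\step{Step 1.} We first show that, with $c_0:=4/(\varepsilon a^2)$,
\begin{equation}\label{QF}
 \|x_{k+1}-y\|^2\leq\|x_k-y\|^2-\frac\varepsilon4\sigma_k^2+c_0r_k^2\qquad(y\in F).
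\end{equation}
By \eqref{cut} and \eqref{ell}, $\ip{u_{i,k}}{y-x_k}\geq\ell_{i,k}/(2-\varepsilon)-r_k/a$. The Cauchy--Schwarz inequality gives $\sum_{i\in J_k}\lambda_{i,k}\ell_{i,k}^2\geq\sigma_k^2$. Therefore
\[
 2\ip{g_k}{y-x_k}\geq\Big(1+\frac\varepsilon2\Big)\sigma_k^2-\frac{2\sigma_kr_k}{a}
 \geq\Big(1+\frac\varepsilon4\Big)\sigma_k^2-c_0r_k^2,
\]
and \eqref{QF} follows from \eqref{basic}.

Put $d_j:=d(x_{js},F)$ and call $j$ \emph{full} if it belongs to the set in (v). Let $j$ be full and let $i\in I$. Choose $l\in\{js,\ldots,js+s-1\}$ with $i\in I_l$. By (iv), (vi) and \eqref{ell}, we have $d(x_l,F_i)\leq(\varepsilon\delta)^{-2}\sigma_l$, which is trivial if $x_l\in C_i$. Thus
\[
 d(x_{js},F_i)\leq\sum_{k=js}^{l-1}\sigma_k+d(x_l,F_i)\leq(\varepsilon\delta)^{-2}\sum_{k=js}^{js+s-1}\sigma_k.
\]
By Lemma \ref{lem:EB}, $d_j^2\leq s\kappa^2(\varepsilon\delta)^{-4}\sum_{k=js}^{js+s-1}\sigma_k^2$ for every full $j$. Now sum \eqref{QF} over the $j$th block with $y=P_F(x_{js})$. For every $j$ we obtain
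\begin{equation}\label{rec}
 d_{j+1}^2\leq q_jd_j^2+sc_0r_{js}^2,
\end{equation}
where $q_j:=q:=1-\varepsilon^5\delta^4/(4s\kappa^2)\in(0,1)$ if $j$ is full, and $q_j:=1$ otherwise.

\step{Step 2.} We claim that for some $M>0$, the set
\[
 E:=\{j\colon j\text{ is full and }d_j\leq Mr_{js}\}
\]
has upper density at least $p/2$. As in \cite{DI88,IM86,KRZ21}, we compare a linear rate with \eqref{slow}. Put $\bar q:=(1+q)/2$ and choose $M$ so large that $\mu:=(1+sc_0/M^2)\,\bar q^{\,p/2}<1$. By \eqref{rec}, the numbers $Z_j:=d_j^2+M^2r_{js}^2$ satisfy
\[
 Z_{j+1}\leq(1+sc_0/M^2)\,(q_jd_j^2+M^2r_{js}^2).
\]
The last factor is always at most $Z_j$. If $j$ is full and $j\notin E$, then it is at most $\bar qZ_j$. If the claim were false, such indices would have lower density greater than $p/2$. We would then have $M^2r_{js}^2\leq Z_j\leq\mu^jZ_0$ for all large $j$, contrary to (ii).

\step{Step 3.} We claim that there is a constant $N_0$ with the following property. If $K<K'$ and $\rho>0$ satisfy
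\begin{equation}\label{window}
 d(x_K,F)\leq2M\rho,\qquad\rho\leq r_k\leq2\rho\quad(K\leq k<K'),\qquad\rho\sqrt{K'-K}\leq R,
\end{equation}
then the number $N$ of corrections in $[K,K')$ is at most $N_0$. Following the idea of Novikoff's perceptron bound \cite{Nov62}, we show that the iterate advances by order $\rho N$ along $n$, while its displacement is only $O(\rho\sqrt N)$.

Assume that $N\geq1$. In this step, sums over $k$ run over the corrections in $[K,K')$, and the positive constants $c_1,\ldots,c_4$ do not depend on $K$, $K'$, $\rho$ or $N$. Put $y_0:=P_F(x_K)$. Summing \eqref{QF} gives
\[
 \|x_{K'}-y_0\|^2+\frac\varepsilon4\sum_k\sigma_k^2\leq4M^2\rho^2+4c_0\rho^2N.
\]
Hence there is $c_1$ such that
\begin{equation}\label{sqrt}
 \|x_{K'}-x_K\|\leq c_1\rho\sqrt N\qquad\text{and}\qquad\sum_k\sigma_k^2\leq c_1^2\rho^2N.
\end{equation}
Moreover, by \eqref{ell}, with $c_2:=\varepsilon^2\delta/b$ we have
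\begin{equation}\label{lower}
 \sigma_k\geq\lambda_{i,k}\ell_{i,k}\geq c_2\rho\qquad(K\leq k<K',\ i\in J_k).
\end{equation}

Call a correction $k$ \emph{steep} if at least one $u_{i,k}$, $i\in J_k$, is steep. We bound the number $N_1$ of steep corrections in $[K,K')$. Put
\[
 \omega:=\rho\sqrt N/R\in(0,1]\qquad\text{and}\qquad y:=(1-\omega)y_0+\omega z\in F.
\]
Since $\|y_0-z\|\leq\|x_K-z\|\leq R$, we have $\|x_K-y\|\leq(2M+1)\rho\sqrt N$. By \eqref{cut}, the product $\ip{u_{i,k}}{y-x_k}$ is nonnegative, and it is at least $\omega\eta$ when $u_{i,k}$ is steep. Summing \eqref{basic} and using \eqref{sqrt} and \eqref{lower}, we get
\[
 2\omega\eta c_2\rho N_1\leq\big((2M+1)^2+c_1^2\big)\rho^2N.
\]
By the definition of $\omega$, this means that $N_1\leq c_3\sqrt N$ for a constant $c_3$.

Call a correction $k\in[K,K')$ \emph{good} if it is not the last one in $[K,K')$ and neither $k$ nor the next correction is steep. Call it \emph{bad} otherwise. There are at most $2N_1+1\leq(2c_3+1)\sqrt N$ bad corrections. By \eqref{sqrt} and the Cauchy--Schwarz inequality,
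\begin{equation}\label{bad}
 \sum_{k\text{ bad}}\sigma_k\leq c_4\rho N^{3/4},\qquad\text{where }c_4:=c_1\sqrt{2c_3+1}.
\end{equation}

Let $k$ be good. All the directions $u_{i,k}$ are flat, so $\ip{n}{g_k}\geq\sigma_k\cos\theta$ by Lemma \ref{lem:flat}. The vector $\nu_k:=x_k+g_k-x_{k+1}$ lies in $N_Q(x_{k+1})$, and $\|\nu_k\|=d(x_k+g_k,Q)\leq\sigma_k$. The next correction starts from the point $x_{k+1}$ and is not steep. Hence there is a flat cut direction at $x_{k+1}$, and Lemma \ref{lem:flat} yields $\ip{n}{\nu_k}\leq\sigma_k\cos(\psi-\theta)$. Consequently,
\[
 \ip{n}{x_{k+1}-x_k}\geq\gamma\sigma_k,\qquad\text{where }\gamma:=\cos\theta-\cos(\psi-\theta).
\]
Note that $\gamma\in(0,1]$, because $0\leq\theta<\psi-\theta\leq\pi/2$. For a bad $k$ we have $\ip{n}{x_{k+1}-x_k}\geq-\sigma_k\geq(\gamma-2)\sigma_k$. Adding these inequalities and using \eqref{sqrt}--\eqref{bad}, we obtain
\[
 c_1\rho\sqrt N\geq\ip{n}{x_{K'}-x_K}\geq\gamma c_2\rho N-2c_4\rho N^{3/4}.
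\]
Thus $N\leq N_0:=\big((c_1+2c_4)/(\gamma c_2)\big)^4$, as claimed.

\step{Step 4.} Suppose now that $x_k\notin C\cap Q$ for all $k$. Then the block $\{js,\ldots,js+s-1\}$ contains a correction for every full $j$. Indeed, otherwise $x_k$ would be constant on this block and would belong to every $C_i$.

Fix an integer $W>4N_0/p$ and consider the groups $G_l:=\{lW,\ldots,(l+1)W-1\}$, $l\geq0$. Call $G_l$ \emph{calm} if $r_{(l+1)Ws}\geq r_{lWs}/2$. If $b_l$ of the first $l$ groups are not calm, then $r_{lWs}\leq2^{-b_l}r_0$. Hence $b_l/l\to0$ by (ii). It follows that infinitely many calm groups contain at least $pW/4$ elements of $E$. Otherwise the upper density of $E$ would be at most $p/4$, contrary to Step 2.

Choose such a group $G_l$ with $l$ so large that $\rho:=r_{(l+1)Ws}$ satisfies $\rho\sqrt{Ws}\leq R$. Put $K:=s\min(E\cap G_l)$ and $K':=(l+1)Ws$. Then \eqref{window} holds, and $[K,K')$ contains at least $pW/4>N_0$ corrections. This contradicts Step 3.
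\end{proof}

When the corner angle vanishes, the value of $\delta$ is irrelevant. Below, $\ri(C_i)$ denotes the interior of $C_i$ relative to its closed affine hull $A_i$. We call the parameters of the method \emph{admissible} if (ii), (iv) and (v) hold and if $\varphi_i$ and $1/\varphi_i$ are bounded on bounded sets.

\begin{corollary}\label{cor:smooth}
For admissible parameters, every bounded trajectory of \eqref{xk}--\eqref{betak} converges finitely in each of the following cases:
\begin{enumerate}[(a)]
\item $\sm(C)\cap Q\neq\emptyset$ and each $T_i$ is BLR relative to $Q$.
\item $\bigcap_{i\in I}\ri(C_i)\cap Q\neq\emptyset$, $Q\subset\bigcap_{i\in I}A_i$ and each $T_i$ is BLR.
\item $\interior(C)\cap Q\neq\emptyset$ and each $T_i$ is BLR.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem \ref{thm:main} with $A=\Hil$. For (b), take $A:=\bigcap_{i\in I}A_i$ and $z\in\bigcap_{i\in I}\ri(C_i)\cap Q$. Then $\Theta_A(C,z)=0$ by Lemma \ref{lem:smooth}(a), and $T_i$ is BLR relative to $Q$ by Lemma \ref{lem:relative} applied with $A_i$. Part (c) is a special case of (b).
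\end{proof}

Since intermittent controls satisfy (v) with $p=1$, part (c) contains \cite[Theorem 3.1]{KRZ21}.

\begin{example}[Bounded Trajectories]\label{ex:bounded}
Assume that (iv) holds, that $\varphi_i\geq a>0$ on $Q$ and that $\sum_kr_k^2<\infty$. For $A=\Hil$ we have $w_{i,k}=T_i(x_k)-x_k$, and the proof of \eqref{QF} uses only the cutter property, (iv) and the lower bound on $\varphi_i$. Summing \eqref{QF} shows that every trajectory is bounded. No constraint qualification beyond $C\cap Q\neq\emptyset$ is needed for this.
\end{example}

\begin{example}[Random Controls]
Let the sets $I_k$ be independent and identically distributed, with $\Pr(i\in I_0)>0$ for each $i\in I$. For $s=m$, the indices $j$ are full independently and with a common positive probability. By the strong law of large numbers, (v) holds almost surely. Thus Theorem \ref{thm:main} applies to almost every realization of the control, even when $\sum_kr_k<\infty$.
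\end{example}

\begin{example}[Weak Sharp Minima]
Let $f\colon\Hil\to\mathbb R$ be convex and Fr\'echet differentiable, with $\nabla f$ bounded on bounded sets. Assume that $\min_Qf=0$ and that $f(y)<0$ for some $y\in\Hil$. For $C:=\{x\colon f(x)\leq0\}$, the set $C\cap Q$ consists of the minimizers of $f$ over $Q$, and \eqref{CQ} fails. For $x\in Q$ we have $\|\nabla f(x)\|\,\|x-y\|\geq-f(y)>0$. Hence $\|\nabla f\|$ is bounded away from zero on bounded subsets of $Q$, and $C\cap Q\subset\sm(C)$ by Lemma \ref{lem:smooth}(b).

Suppose that on each bounded subset of $Q$ we have $f\geq c\,d(\cdot,C\cap Q)$ for some $c>0$, as is the case in linear programming. Then the subgradient projection of $f$, whose displacement at $x\in Q$ is $f(x)/\|\nabla f(x)\|$, is BLR relative to $Q$. By Theorem \ref{thm:main} with $\varphi_1=\|\nabla f\|$ on $Q$, under (ii) and (iv) every bounded trajectory of
\[
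 x_{k+1}=P_Q\Big(x_k-\alpha_k\frac{f(x_k)+r_k}{\|\nabla f(x_k)\|^2}\nabla f(x_k)\Big)\qquad(\text{as long as }f(x_k)>0)
\]
reaches an exact minimizer. By Lemmas \ref{lem:relative} and \ref{lem:smooth}(b), we may also add further constraints given by BLR cutters, provided that some minimizer is interior to all of them.
\end{example}

\section{Lack of Finite Convergence}\label{sec:lack}
We now show that the geometric assumptions of Section \ref{sec:finite} cannot be relaxed. All our counterexamples use
\begin{equation}\label{par}
 m=1,\qquad T_1=T,\qquad\varphi_1=1,\qquad\alpha_k\in\{1/2,1\},\qquad r_k=(k+k_0)^{-2}\ \text{ with }k_0\geq1.
\end{equation}
These parameters are admissible, the control is intermittent, and all trajectories are bounded by Example \ref{ex:bounded}. We say that the pair $(T,Q)$ \emph{fails} if some trajectory with parameters of the form \eqref{par} never enters $C=\fix T$.

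\begin{lemma}\label{lem:wedge}
Let $n,w$ be orthonormal and let $0<\theta\leq\chi<\pi/2$ satisfy $\chi+\theta>\pi/2$. Put
\[
 u_\pm:=(\cos\theta)n\pm(\sin\theta)w,\qquad e_\pm:=-(\cos\chi)n\pm(\sin\chi)w.
\]
Let $D:=\{y\colon\ip{u_+}{y}\geq0,\ \ip{u_-}{y}\geq0\}$ and let $Q$ be the convex cone generated by $e_+$ and $e_-$. Let $C$ be closed and convex with $0\in C\subset D$. Define $T:=P_D$ on $Q$ and $T:=P_C$ elsewhere. Then $C\cap Q=\{0\}$, the operator $T$ is a BLR cutter with $\fix T=C$,
\begin{equation}\label{wedge}
 \|T(x)-x\|\geq\cos(\chi-\theta)\,\|x\|\qquad(x\in Q),
\end{equation}
and $(T,Q)$ fails.
\end{lemma}
\begin{proof}
Let $x\in Q\setminus\{0\}$. The vector $-x$ lies in the plane of $n$ and $w$, within the angle $\chi$ of $n$. Hence it lies within the angle $\chi-\theta$ of a unit vector $u$ in the cone generated by $u_+$ and $u_-$. Since $\ip uy\geq0$ on $D$, we get $d(x,D)\geq\ip{u}{-x}\geq\cos(\chi-\theta)\|x\|$. This proves \eqref{wedge} and shows that $C\cap Q=\{0\}$ and $\fix T=C$. The operator $T$ is a cutter because $C\subset D$, and it is BLR because $\|x\|\geq d(x,C)$.

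Put $\zeta:=-\cos(\chi+\theta)>0$ and $\mu:=\sin(\chi-\theta)\sin(\chi+\theta)\in[0,1)$. Let $\alpha_k:=1$ and choose $k_0$ so large that $r_{k+1}>\mu r_k$ for all $k$. Suppose that
\begin{equation}\label{ind}
 x_k=\xi_ke_+,\qquad\xi_k>0,\qquad\mu\xi_k<\zeta r_k.
\end{equation}
With $v:=(\sin\theta)n+(\cos\theta)w$, we have $e_+=\sin(\chi-\theta)v-\cos(\chi-\theta)u_-$, where $v\in D$ and $v\perp u_-$. Therefore $T(x_k)=\xi_k\sin(\chi-\theta)v$, and $x_{k+1}=P_Q(y)$ with
\[
 y:=\xi_k\sin(\chi-\theta)v+r_ku_-.
\]
The unit vector $\nu:=(\sin\chi)n-(\cos\chi)w$ is orthogonal to $e_-$ and satisfies $\ip{\nu}{e_+}<0$. Thus it is normal to $Q$ along the ray generated by $e_-$. Direct computation gives
\[
 \ip{y}{e_-}=\zeta r_k-\mu\xi_k>0,\qquad\ip{y}{\nu}=\zeta\xi_k\sin(\chi-\theta)+r_k\sin(\chi+\theta)>0.
\]
Hence $x_{k+1}=\xi_{k+1}e_-$ with $\xi_{k+1}:=\zeta r_k-\mu\xi_k>0$, and $\mu\xi_{k+1}\leq\mu\zeta r_k<\zeta r_{k+1}$. By symmetry and induction, a trajectory which satisfies \eqref{ind} for $k=0$ alternates between the two edges of $Q$ and never reaches the origin.
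\end{proof}

\begin{theorem}\label{thm:converse}
Let $C\subset\Hil$ be closed and convex, and let $z\in C$.
\begin{enumerate}[(a)]
\item If $\interior(C)=\emptyset$, then $(T,\Hil)$ fails for some BLR cutter $T$ with $\fix T=C$.
\item If $z\notin\interior(C)$, then $(T,Q)$ fails for some closed convex set $Q\ni z$ and some BLR cutter $T$ with $\fix T=C$.
\item If $z\notin\sm(C)$, then $Q$ and $T$ in (b) can be chosen so that $T$ is also BLR relative to $Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $z=0$.

\step{Step 1.} We prove (a). Consider the open balls with a center $c\notin C$ and a radius at most $d(c,C)/2$. By Zorn's lemma, there is a maximal pairwise disjoint family of them. Its union $U$ is open and disjoint from $C$. Since $C$ is nowhere dense, maximality implies that $U$ is dense in $\Hil$.

On the ball of this family with center $c$, put $T(x):=x+(P_C(c)-c)/2$. Outside $U$, put $T:=P_C$. If $x$ lies in the ball with center $c$ and $u:=(P_C(c)-c)/d(c,C)$, then for all $y\in C$,
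\[
 \ip{u}{y-x}\geq d(c,C)-\|x-c\|\geq\frac{d(c,C)}2=\|T(x)-x\|\geq\frac{d(x,C)}3.
\]
Thus $T$ is a BLR cutter with $\fix T=C$.

Fix any parameters of the form \eqref{par}. The map $\Phi_k\colon x_k\mapsto x_{k+1}$ is a translation on each ball of the family. Hence $U\cap\Phi_k^{-1}(O)$ is open and dense whenever $O$ is. Applying this repeatedly, we see that $\{x_0\colon x_0,\ldots,x_k\in U\}$ is open and dense for every $k$. By Baire's theorem, some trajectory stays in $U$ forever.

For $Q=\Hil$ the two notions of regularity coincide. Thus (b) and (c) follow from (a) when $\interior(C)=\emptyset$. From now on, we assume that $\interior(C)\neq\emptyset$ and $0\notin\interior(C)$. By the separation theorem, $\mathcal N(C,0,0)\neq\emptyset$.

\step{Step 2.} We prove (b). Take $n\in\mathcal N(C,0,0)$, $Q:=B(-n,1)$ and $T:=P_C$. Then $C\cap Q=\{0\}$. Let $x_k\in Q\setminus\mathbb Rn$, and let $y_\alpha$ be the argument of $P_Q$ in \eqref{xk} when $\alpha_k=\alpha$. Since $x_k=2y_{1/2}-y_1$, we can choose $\alpha_k\in\{1/2,1\}$ so that $y_{\alpha_k}\notin\mathbb Rn$. The center of the ball $Q$ lies on $\mathbb Rn$, and so $x_{k+1}\notin\mathbb Rn$. Starting from any $x_0\in Q\setminus\mathbb Rn$, we obtain a trajectory which avoids the origin.

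\step{Step 3.} We prove (c) when $\mathcal N(C,0,0)$ contains two distinct vectors $u_\pm$. They are not opposite, because $\interior(C)\neq\emptyset$. Hence they have the form required in Lemma \ref{lem:wedge} for some $\theta\in(0,\pi/2)$. It remains to apply that lemma with $\chi$ close enough to $\pi/2$.

\step{Step 4.} We prove (c) when $\mathcal N(C,0,0)=\{n\}$. Since $\Theta(C,0)>0$, there are $u_j\in\mathcal N(C,0,1/j)$ with $\angle(u_j,n)>\Theta(C,0)/2$. After passing to a subsequence, $u_j\rightharpoonup u$. Then $\ip uy\geq0$ on $C$, and so $u=cn$ for some $c\geq0$. The bound on the angles gives $c<1$. If $B(y_0,\tau)\subset C$ with $\tau>0$, then $\ip{u_j}{y_0}\geq\tau-1/j$, whence $c>0$. Put
\[
 \zeta:=1-c^2,\qquad Q:=\Big\{x\colon\ip xn\leq-\frac\zeta2\|x\|\Big\},\qquad e_j:=u_j-\ip{u_j}{n}n-\zeta n.
\]
The set $Q$ is a closed convex cone with $C\cap Q=\{0\}$. We have $e_j\in Q$, since $\|e_j\|\leq2$ and $\ip{e_j}{n}=-\zeta$. Moreover, $e_j\rightharpoonup-\zeta n$ and $\ip{u_j}{e_j}\to\zeta(1-c)>0$.

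Put $\delta:=c\zeta/4$. For $x\in Q\setminus\{0\}$ we have $\ip{u_j}{-x}\to-c\ip nx\geq2\delta\|x\|$. Hence we can choose $j=j(x)$ such that
\begin{equation}\label{choice}
 \ip{u_j}{-x}-\frac1j\geq\delta\|x\|,\qquad\ip{x}{e_j}>0,\qquad\ip{u_j}{e_j}>0.
\end{equation}
Define $T(x):=x+\delta\|x\|u_{j(x)}$ on $Q\setminus\{0\}$ and $T:=P_C$ elsewhere. By the first inequality in \eqref{choice}, $\ip{u_{j(x)}}{y-x}\geq\delta\|x\|$ for all $y\in C$. Thus $T$ is a cutter with $\fix T=C$. It is both BLR and BLR relative to $Q$, because $\|x\|=d(x,C\cap Q)\geq d(x,C)$.

If $x_k\in Q\setminus\{0\}$ and $j=j(x_k)$, then $x_{k+1}=P_Q(x_k+\sigma u_j)$ for some $\sigma>0$. By \eqref{choice}, $\ip{x_k+\sigma u_j}{e_j}>0$. Therefore $x_k+\sigma u_j\notin N_Q(0)$, that is, $x_{k+1}\neq0$. So no trajectory with $x_0\neq0$ enters $C$.
\end{proof}

\begin{example}[Sharpness of the Angle Condition]
Let $\delta\in(0,1]$ and $\theta\in(0,\pi/2)$ satisfy $2\theta>\arcsin\delta$. In Lemma \ref{lem:wedge}, take $\Hil=\mathbb R^2$ and $C=D$, so that $T=P_C$. The set $\mathcal N(C,0,0)$ is the arc between $u_-$ and $u_+$, and hence $\Theta(C,0)=\theta$. If $\theta>\pi/4$, let $\chi:=\theta$. Otherwise $\sin2\theta>\delta$, and we let $\chi$ be slightly larger than $\pi/2-\theta$. In both cases $\cos(\chi-\theta)\geq\delta$. Thus conditions (ii)--(vi) of Theorem \ref{thm:main} hold, but the trajectory does not converge finitely. Consequently, for no value of $\delta$ can $\arcsin\delta$ in condition (i) be replaced by a larger number.
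\end{example}

Combining Corollary \ref{cor:smooth} with Theorem \ref{thm:converse}, we obtain the answer to the problem raised in \cite{KRZ21}.

\begin{corollary}\label{cor:answer}
Let $C\subset\Hil$ be closed and convex, and let $z\in C$. Consider all instances of \eqref{xk}--\eqref{betak} with admissible parameters, a closed convex set $Q\ni z$, and BLR cutters satisfying $\bigcap_{i\in I}\fix T_i=C$. All bounded trajectories converge finitely
\begin{enumerate}[(a)]
\item in every instance if and only if $z\in\interior(C)$;
\item in every instance whose cutters are BLR relative to $Q$ if and only if $z\in\sm(C)$;
\item in every instance with $Q=\Hil$ if and only if $\interior(C)\neq\emptyset$.
\end{enumerate}
\end{corollary}

\begin{remark}
The core, the relative interior, the strong quasi-relative interior, the quasi-interior and the quasi-relative interior of $C$ all equal $\interior(C)$ when the latter is nonempty; see \cite[Chapter 6]{BC17}. When it is empty, finite convergence can fail already for $Q=\Hil$. Hence there is no set $C$ for which merely substituting one of these notions into \eqref{CQ} gives a valid extension of \cite[Theorem 3.1]{KRZ21}. In particular, the inclusion $Q\subset\bigcap_{i\in I}A_i$ cannot be omitted from Corollary \ref{cor:smooth}(b).
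\end{remark}

\end{document}
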